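# The Exchange Rate between Overparameterization and Memory in Continual Learning under a Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can resist catastrophic forgetting by having more parameters or by storing information about earlier tasks. Goldfarb and Hand showed that the first resource is enough in a two-task latent space regression model. We determine how far their guarantee can be improved by any algorithm at any memory budget. Given a number of stored bits and a tolerance for forgetting the first task, we find the smallest possible risk on the second task, up to an explicit vanishing error. At high signal-to-noise ratio, this gives a closed formula, with a sharp constant, for the number of bits that one parameter is worth. It also shows that replay and gradient projection can need polynomially more memory than an optimal learner.

## 1 Introduction

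A model trained on tasks in sequence tends to lose accuracy on the earlier ones. Most remedies keep a record of the past, such as examples, gradients, or importance weights (Kirkpatrick et al., 2017; Farajtabar et al., 2020). Enlarging the model also helps (Mirzadeh et al., 2022). Comparing these two resources requires knowing the best that can be done with a given amount of each.

Goldfarb and Hand (2023, 2025) isolated the effect of model size. They use the latent space model of Hastie et al. (2022), with $n$ examples, $p$ observed features, $d$ latent features, and signal-to-noise parameter $\gamma$. Task B is a random rotation of task A. They prove that gradient descent on task B raises the risk on task A by $O(\sqrt{n/p})$ times the null risk. Sharp analyses of particular algorithms are available in related linear models (Evron et al., 2022; Lin et al., 2023; Goldfarb et al., 2024; Karpel et al., 2026), but they do not limit what other algorithms can do.

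Three works on memory are closest to ours. Li et al. (2025) study a two-task protocol like the one used here. They count the vectors that define a quadratic regularizer and prove a memory-risk tradeoff within that family of methods. Dagan et al. (2019) allow arbitrary algorithms. They show that $\Omega(p^2)$ bits are needed to find a vector nearly orthogonal to two successive random subspaces of dimension about $p/2$. Xu (2026) finds, within logarithmic or constant factors, the worst-case number of bits needed to protect old regression tasks during a low-rank edit. Sharan et al. (2019) and Chen et al. (2022) give further memory lower bounds. To our knowledge, no earlier result gives a sharp tradeoff between bits and overparameterization.

In this paper, the learner keeps its trained weights for task A together with $m$ arbitrary bits, and may then process task B in any way. Normalize the null risk to one, and let $F$ be the permitted increase in risk on task A. Informally, when $1\ll d\ll n\ll p\ll n^2\gamma$, task B can be well-learned exactly under the following conditions:

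$$F\ge \frac dp+\frac1{p\gamma}\qquad\text{if } m=0, \tag{1}$$

$$F\ge\frac1{p\gamma}\quad\text{and}\quad m\ge M(F)\qquad\text{if } d\gamma\gg1, \tag{2}$$

where

$$M(F)=\frac12\Big(\frac dF-p\Big)\Big(dF+\frac1\gamma\Big)\log_2\frac1{F+1/(d\gamma)}. \tag{3}$$

These thresholds are sharp to a factor $1+o(1)$. Equation (1) is the limit of overparameterization alone, and it applies to gradient descent in particular. Equation (3) is linear in $p$. A model with $d/F$ parameters needs no extra memory, and each missing parameter costs the same number of bits. This exchange stops at $1/(\gamma F)$ parameters, below which no amount of memory suffices.

Our main theorem is more general. It allows every $\gamma$ considered by Goldfarb and Hand, and it gives the optimal risk on task B even when that risk is not small. The key step is to show that the stored bits matter only through the spectrum of one conditional covariance matrix. The cost of that spectrum is a log-determinant, and its benefit is an effective dimension. The individual tools are classical: Gaussian entropy bounds and random coding (Cover and Thomas, 2006), and leave-one-out resolvent identities (Silverstein and Bai, 1995). Xu (2026) also uses entropy bounds for random frames and randomly rotated codebooks.

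Section 2 defines the model and the learners. Section 3 states the main result, and Section 4 discusses its meaning and limitations. All proofs are in Appendix A.

## 2 Latent Space Regression Model

### 2.1 Two-Task Latent Space Model

Fix $W\in\mathbb R^{p\times d}$ and $\theta\in\mathbb R^d$. An example is generated from independent $z\sim\mathcal N(0,I_d)$ and $u\sim\mathcal N(0,I_p)$. Its features are $Wz+u$ and its response is $z^\top\theta$. Let $(X,y)\in\mathbb R^{n\times p}\times\mathbb R^n$ hold $n$ independent examples. Risks scale with $\|\theta\|^2$, so we take $\|\theta\|=1$.

Let $O_A,O_B$ be independent, uniformly random orthogonal matrices. The two tasks have labels $y$ and data matrices

$$X_A=XO_A^\top,\qquad X_B=XO_B^\top .$$

Thus $X_B$ is a uniformly random rotation of $X_A$. The matrix $O_A$ makes the signal subspace of task A random, as in Goldfarb and Hand (2023), so that it cannot be built into the learner. The risk of $\hat\beta\in\mathbb R^p$ on task A is its mean squared prediction error,

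$$R_A(\hat\beta)=\|W^\top O_A^\top\hat\beta-\theta\|^2+\|\hat\beta\|^2,$$

and $R_B$ is defined likewise. Gradient descent from zero on task A gives $\hat\beta_A=X_A^\top(X_AX_A^\top)^{-1}y$.

### 2.2 Learners with Bounded Memory

An *$(m,r)$-learner* knows $d,n,p,\gamma$ and has free access to a random seed that is independent of the data. After seeing $(X_A,y)$, it keeps two things:

- An arbitrary message of $m$ bits.
- A list of $r\ge1$ vectors at infinite precision, the first of which is $\hat\beta_A$. Each has the form $X_A^\top c$, where $c$ is a function of $X_AX_A^\top$, $y$, and the seed.

It then sees $(X_B,y)$ and outputs any measurable function $\hat\beta_{BA}\in\mathbb R^p$ of what it holds. Table 1 gives examples.

**Table 1:** Memory used by common methods.

| Method | $r$ | $m$ |
|---|---|---|
| Gradient descent, early stopping, or $\ell_2$ regularization on task B | $1$ | $0$ |
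| Replay of $k$ random examples | $k+1$ | $0$ |
| Projection away from $k$ principal directions of $X_A$ | $k+1$ | $0$ |
| Diagonal importance weights with $j$ bits each | $1$ | $jp$ |

The *forgetting* of a learner is $\mathbb E[R_A(\hat\beta_{BA})-R_A(\hat\beta_A)]$. Let $R_B^*(m,r,F)$ be the infimum of $\mathbb E R_B(\hat\beta_{BA})$ over all $(m,r)$-learners with forgetting at most $F$.

## 3 Main Result

We keep the assumption on $W$ made by Goldfarb and Hand.

**Assumption 1.** $W^\top W=p\gamma I_d$.

Put $s=1/(d\gamma)$. For $m\ge0$ and $w,F>0$, define

$$D(m,w)=\frac pd\,\sup\Big\{\mathbb E\frac{w}{w+s+\lambda}\ :\ \mathbb E\lambda=1,\ \ \frac{pd}2\,\mathbb E\log_2\frac1\lambda\le m\Big\}, \tag{4}$$

$$\Psi(m,F)=\sup_{w\ge F}\Big(1-\frac Fw\Big)\big(1-D(m,w)\big). \tag{5}$$

The supremum in (4) is over laws of a positive scalar random variable $\lambda$.

**Theorem 2.** *Let Assumption 1 hold, with $n\ge d$, $p\ge20n$ and $\gamma\ge1/\sqrt{nd}$. There is a universal constant $C$ such that, for all integers $m\ge0$, $r\ge1$ and all $F>0$,*

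$$\big|R_B^*(m,r,F)-\Psi(m,F)\big|\le C\left(\frac1{d^{1/4}}+\Big(\frac dn\Big)^{1/4}+\sqrt{\frac np}+\sqrt{\frac p{n^2\gamma}}+\frac rd\right). \tag{6}$$

The error is uniform in $m$ and $F$. It vanishes in the regime

$$d,\quad n/d,\quad p/n,\quad n^2\gamma/p,\quad d/r\ \longrightarrow\ \infty . \tag{7}$$

The two directions of (6) come from Theorems 11 and 12. The third and fourth error terms serve only to compare $\hat\beta_A$ with the best predictor for task A. The lower bound in Theorem 11, stated for excess risk, does not need them.

With no stored bits, the answer is explicit. For $F_0=d/p+1/(p\gamma)$,

$$\Psi(0,F)=\big(1-\sqrt{F/F_0}\big)_+^2+O(d/p). \tag{8}$$

This gives (1). The next result is the formal version of (2).

**Corollary 3.** *Assume (7) and $d\gamma\to\infty$, and fix $\eta\in(0,1)$.*

1. *If $F\ge d/p$, then $R_B^*(0,r,F)\to0$.*
2. *If $(1+\eta)/(p\gamma)\le F\le(1-\eta)d/p$, then $R_B^*\to0$ when $m\ge M(F)$, and $\liminf R_B^*\ge\eta^4/4$ when $m\le(1-\eta)M(F)$.*
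3. *If $F\le(1-\eta)/(p\gamma)$, then $\liminf R_B^*\ge\eta^2/4$ for every choice of $m$.*

For example, reducing the forgetting from $d/p$ to $d/(2p)$ takes

$$(1+o(1))\Big(\frac{d^2}4+\frac p{2\gamma}\Big)\log_2\min\Big\{\frac pd,\ d\gamma\Big\}$$

bits. By (6) and (8), a method that only stores vectors as in Table 1 needs $r=\Omega(d)$ to do the same. When $\gamma=1$ and $d\le\sqrt p$, such a method uses $\Omega(d)$ real numbers per parameter, whereas $O(\log d)$ bits per parameter are enough.

## 4 Discussion and Conclusion

We have found the optimal tradeoff among forgetting, new learning, and memory in the two-task latent space model.

The threshold (3) has a geometric reading. Suppose the learner identifies $k$ directions along which the signal of task A is much weaker than usual. Reducing its variance by a factor of roughly $F+s$ costs about $\frac d2\log_2\frac1{F+s}$ bits per direction. At tolerance $F$, such a direction supplies $F/(F+s)$ degrees of freedom to task B, while an ordinary direction supplies about $F$. Task B needs $d$ in total. Solving $pF+kF/(F+s)=d$ for $k$ gives (3). The optimal learner therefore records directions in which it is safe to move, which can be much cheaper than recording the directions that must be protected.

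The result has several limitations. It concerns expected risk, two tasks, and a single linear predictor. The convergence in Corollary 3 is only logarithmic, although the error in Theorem 2 is polynomial. The matching learner searches an exponentially large random codebook, and we do not know whether an efficient learner attains the whole frontier. Longer task sequences would require the safe directions to be updated after each task, which is a natural next problem.

## Appendix A

Throughout, the hypotheses of Theorem 2 hold, and $C$ denotes a universal constant whose value may change. Put

$$\delta=d/p,\qquad \epsilon=d^{-1/4}+(d/n)^{1/4},\qquad \sigma^2=1/(1+p\gamma).$$

Then $1/d$, $\delta$ and $d/n$ are at most $\epsilon^4$, and $\delta s=1/(p\gamma)\le1/(n\gamma)\le\epsilon^2$.

Let $V=W/\sqrt{p\gamma}$, $V_A=O_AV$, $V_B=O_BV$ and $P_A=V_AV_A^\top$. We rescale estimators as $b=\sqrt{p\gamma}\,\hat\beta$. With $b_A^*=(1-\sigma^2)V_A\theta$,

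$$R_A=\|V_A^\top b-\theta\|^2+\delta s\|b\|^2=\sigma^2+(b-b_A^*)^\top(P_A+\delta sI)(b-b_A^*), \tag{9}$$

and similarly for $R_B$.

We use three standard facts about an $N\times k$ standard Gaussian matrix $G$ with $N\ge k$.

**(G1)** We have $G=\sqrt N\,YS$, where $Y$ is a uniformly random orthonormal frame and $S=(G^\top G/N)^{1/2}$ is independent of $Y$. Since $\mathbb ES^2=I$, it follows that $\mathbb E[GG^\top\mid Y]=NYY^\top$.

**(G2)** If $N\ge2k+8$, then $\mathbb E\operatorname{tr}(G^\top G)^{-1}=k/(N-k-1)$, $\mathbb E\|G\|^4\le CN^2$, and $\mathbb E\|(G^\top G)^{-1}\|^2\le C/N^2$. The last two bounds follow by integrating the tail bounds in Halko et al. (2011, Section 10).

**(G3)** For fixed $\Lambda\succeq0$, with probability at least $1-2e^{-k}$,

$$\|G^\top\Lambda G-(\operatorname{tr}\Lambda)I\|\le C\big(\sqrt{k\operatorname{tr}\Lambda^2}+k\|\Lambda\|\big).$$

This is Bernstein's inequality applied over a net of the sphere (Vershynin, 2010).

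**Lemma 4.** *The function $D$ is nondecreasing in both arguments. For $t\ge1$ and $a\ge0$:*

- *(a) $\dfrac{w}{\delta(w+s+1)}=D(0,w)\le D(m,w)\le p\gamma w$.*
- *(b) $D(tm,w)$ and $D(m,tw)$ are at most $tD(m,w)$.*
- *(c) $D(m+a,w)\le D(m,w)+2a/d^2$ and $D(m,w+a)\le D(m,w)+p\gamma a$.*
- *(d) $\big(1-\sqrt{D(m,F)}\big)_+^2\le\Psi(m,F)\le(1-D(m,F))_+$.*
- *(e) $\Psi(m,F+a)\ge\Psi(m,F)-2\sqrt{p\gamma a}$.*

*Moreover, (8) holds.*

**Proof.** Write $f(\lambda)=w/(w+s+\lambda)$. When $m=0$, Jensen's inequality forces $\lambda=1$. Together with $f\le w/s$, this gives (a).

Mixing laws shows that $D$ is concave in $m$. Since $D\ge0$, the first part of (b) follows. The second part holds pointwise in $\lambda$.

We have $f''\le2w/(w+\lambda)^3\le\lambda^{-2}$, so $f+\ln$ is concave. Hence $\mathbb Ef(\lambda)\le f(1)+\mathbb E\ln(1/\lambda)$, which gives $D(a,w)-D(0,w)\le2a/d^2$. Concavity in $m$ gives the first part of (c). The second follows from $\partial f/\partial w\le1/s$.

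The upper bound in (d) follows from monotonicity. Taking $w=F$ shows that $\Psi\ge0$. If $D(m,F)<1$, the lower bound follows from (b) with $w=F/\sqrt{D(m,F)}$.

For (e), take $w\ge F$ with $D(m,w)\le1$, and replace $(F,w)$ by $(F+a,\ w+\sqrt{a/(p\gamma)})$. Each factor in (5) starts in $[0,1]$ and falls by at most $\sqrt{p\gamma a}$. If one becomes negative, the original product was at most $\sqrt{p\gamma a}$. Otherwise the product falls by at most $2\sqrt{p\gamma a}$.

Finally, $D(0,w)\le1$ implies

$$w\le\delta(1+s)/(1-\delta). \tag{10}$$

For such $w$, the difference $w/F_0-D(0,w)=D(0,w)\,w/(1+s)$ is at most $2\delta$. It is nonnegative for all $w$. Since $\sup_{w\ge F}(1-F/w)(1-w/F_0)=(1-\sqrt{F/F_0})_+^2$, we obtain (8). ∎

**Lemma 5.** *Let $t=w+s$ and $k=\min\{p,\ 2m/(d\log_2(1/t))\}$. As $t\to0$, uniformly in the other parameters,*

$$D(m,w)=(1+o(1))\,\frac wd\Big(p+\frac kt\Big).$$

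**Proof.** We must show that the supremum of $\mathbb E(t+\lambda)^{-1}$ over the laws in (4) is $(1+o(1))(1+k/(pt))$. Put $\ell=\ln(1/t)$.

For the lower bound, let $\xi=\ell^{-1/2}$ and $\rho=(1-\xi)k/p$. Place mass $\rho$ at $\xi t$, and place the remaining mass at $(1-\rho\xi t)/(1-\rho)\ge1$. This law has mean one. For small $t$ it is feasible, because

$$\mathbb E\ln(1/\lambda)\le\rho\,(\ell+\ln(1/\xi))\le k\ell/p .$$

It satisfies

$$\mathbb E\frac1{t+\lambda}\ge\frac{\rho}{(1+\xi)t}+\frac{1-2\rho}{1+t}=(1-o(1))\Big(1+\frac k{pt}\Big).$$

For the upper bound, the case $k=p$ follows from $(t+\lambda)^{-1}\le1/t$. Otherwise let $\psi(\lambda)=\lambda-1-\ln\lambda\ge0$, so that every feasible law has $\mathbb E\psi(\lambda)\le k\ell/p$. It suffices to show that, uniformly in $\lambda$,

$$\frac1{t+\lambda}\le(1+o(1))\Big(1+\frac{\psi(\lambda)}{t\ell}\Big).$$

If $\lambda\le t\ell^4$, then $\psi(\lambda)\ge\ell-4\ln\ell-1$ and the left side is at most $1/t$. If $t\ell^4<\lambda\le1-1/\ell$, then $\psi(\lambda)\ge1/(2\ell^2)$ and the left side is at most $1/(t\ell^4)$. If $\lambda>1-1/\ell$, the left side is at most $1+o(1)$. ∎

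**Lemma 6.** *Let $P$ be a uniformly random rank-$k$ orthogonal projector on $\mathbb R^N$, and let $\mathcal E$ be an event of probability $\pi>0$. Then $\Lambda=\frac Nk\mathbb E[P\mid\mathcal E]$ satisfies $\operatorname{tr}\Lambda=N$ and $(\det\Lambda)^{k/2}\ge\pi$.*

**Proof.** The trace identity is immediate. For $A\succ0$, Jensen's inequality, used first conditionally on $\mathcal E$ and then with (G1), gives

$$\pi\, e^{\frac k2\operatorname{tr}((I-A)\Lambda)}\le\mathbb E\,e^{\frac N2\operatorname{tr}((I-A)P)}\le\mathbb E\,e^{\frac12\operatorname{tr}((I-A)GG^\top)}=(\det A)^{-k/2}.$$

For $A=(\Lambda+tI)^{-1}$ the exponent on the left is nonnegative. Let $t\downarrow0$. ∎

For a $p\times p$ matrix $H\succ0$ with eigenvalues $h_i$, define the normalized effective dimension

$$N_H(w)=\frac1d\sum_{i=1}^p\frac w{w+h_i}.$$

**Lemma 7.** *Let $Y$ be a uniformly random $p\times d$ orthonormal frame, let $\tau>0$, and put*

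$$q_H(\tau)=\mathbb E\min_\Delta\big\{\|Y^\top\Delta-\theta\|^2+\tau\delta\,\Delta^\top H\Delta\big\}\le1 .$$

*For every $w>0$,*

$$\min\{\tau w,\,1-N_H(w)\}-\frac1d-3\sqrt\delta\ \le\ q_H(\tau)\ \le\ \max\{\tau w,\,1-N_H(w)\}+2d^{-1/4}.$$

**Proof.** We may take $H$ diagonal. Let $q$ be the same expectation with $G/\sqrt p$ in place of $Y$, where $G$ is a $p\times d$ standard Gaussian matrix. Put $A=(\tau dH)^{-1/2}$ and $B=(I_d+G^\top A^2G)^{-1}$. The Gaussian minimum equals $\theta^\top B\theta$. By rotational symmetry,

$$dq=\mathbb E\operatorname{tr}B,\qquad \operatorname{tr}B=\operatorname{tr}(I_p+AGG^\top A)^{-1}-(p-d). \tag{11}$$

**We first compare $q$ and $q_H$.** The last expression is convex in $GG^\top$, so (G1) gives $q_H\le q$. In the other direction, write $G=\sqrt p\,YS$ and use the minimizer for $Y$ in the Gaussian problem. Its residual is

$$S(Y^\top\Delta-\theta)+(S-I)\theta .$$

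Here $S$ is independent of $(Y,\Delta)$ and $\mathbb ES^2=I$. Also $\mathbb E\|(S-I)\theta\|^2\le\mathbb E\|(S^2-I)\theta\|^2=(d+1)/p$. Minkowski's inequality gives $\sqrt q\le\sqrt{q_H}+\sqrt{2\delta}$. Since $q\le1$, we get $q_H\ge q-3\sqrt\delta$.

**Next we bound $q$ from below.** Let $g_i$ be the $i$th row of $G$, let $B_i$ be $B$ computed without that row, and put $a_i=g_i^\top B_ig_i/d$. The Sherman-Morrison formula gives $0\le\operatorname{tr}B_i-\operatorname{tr}B\le1$ and

$$1-q=\frac1d\sum_{i=1}^p\mathbb E\frac{a_i}{a_i+\tau h_i}. \tag{12}$$

Since $\mathbb Ea_i\le q+1/d$, Jensen's inequality gives $1-q\le N_H((q+1/d)/\tau)$. Thus either $q+1/d>\tau w$ or $q\ge1-N_H(w)$.

**Lastly we bound $q$ from above.** By (11), replacing one column of $G$ changes $\operatorname{tr}B$ by at most one. The bounded differences variance inequality gives $\operatorname{Var}(\operatorname{tr}B/d)\le1/(4d)$. Also $\operatorname{Var}(a_i\mid B_i)\le2/d$. Therefore $\mathbb E(q-a_i)_+\le2/\sqrt d$. Substituting

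$$\frac{a_i}{a_i+\tau h_i}\ge\min\Big\{1,\frac{a_i}q\Big\}\frac q{q+\tau h_i}$$

into (12) gives $1-q\ge\big(1-\frac2{q\sqrt d}\big)N_H(q/\tau)$. If $q>\max\{\tau w,2d^{-1/4}\}$, it follows that $1-q\ge(1-d^{-1/4})N_H(w)$. Hence $q\le(1-N_H(w))_++d^{-1/4}$. ∎

**Lemma 8.** *Suppose that $\epsilon$ is below a sufficiently small universal constant, $m\ge0$ is an integer, and $D(m,w)\le1$. There is a diagonal $\Lambda\succ0$ with*

$$N_{\Lambda+sI}(w)\ge D(m,w)-C\epsilon \tag{13}$$

*and with the following property. For every $\Omega\succeq0$, a rule using the seed maps each rank-$d$ projector $P$ to an $m$-bit message. Together with the seed, the message specifies either an orthogonal matrix $Q$ or failure. For every $P$, failure has probability at most $e^{-d/2}$, and*

$$\mathbb E\big[\operatorname{tr}(PQ\Omega Q^\top)\,\mathbf 1_{\rm success}\big]\le(1+C\epsilon)\,\delta\operatorname{tr}(\Lambda\Omega). \tag{14}$$

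**Proof.** Let $m'=\max\{0,\ (1-\epsilon)(m-\log_2d)-1\}$. Lemma 4(b,c) gives $D(m',w)\ge D(m,w)-C\epsilon$. If $m'=0$, take $\Lambda=I$ and let $Q$ be a uniformly random orthogonal matrix drawn from the seed. Assume from now on that $m'>0$.

**We first construct $\Lambda$.** Take a law that attains $D(m',w)$ within $\epsilon$. Split it into $p$ consecutive quantile cells of equal mass, with conditional means $\lambda_1\le\dots\le\lambda_p$. The function $f(\lambda)=w/(w+s+\lambda)$ is decreasing and lies in $[0,1]$, so $\sum_if(\lambda_i)\ge p\,\mathbb Ef(\lambda)-1$.

Now replace the $\lceil\epsilon p\rceil$ largest $\lambda_i$ by their average. They contribute the smallest terms to $\sum_if(\lambda_i)$, so this sum loses at most a fraction $2\epsilon$. Both averaging steps preserve the mean and do not increase the average of $\log(1/\lambda)$. Thus $\Lambda=\operatorname{diag}(\lambda_i)$ satisfies (13) and

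$$\operatorname{tr}\Lambda=p,\qquad\|\Lambda\|\le1/\epsilon,\qquad\frac d2\sum_i\log_2\frac1{\lambda_i}\le m'.$$

**Next we construct the code.** Let $\tilde G=\Lambda^{1/2}G$, with $G$ a $p\times d$ standard Gaussian matrix. By (G3), $\tilde G^\top\tilde G\succeq(1-C\epsilon)pI$ except with probability $2e^{-d}$. The variable $\operatorname{tr}(\tilde G\tilde G^\top\Omega)$ has mean $d\operatorname{tr}(\Lambda\Omega)$ and variance at most $2d(\operatorname{tr}\Lambda\Omega)^2$. It therefore exceeds $1+\epsilon$ times its mean with probability at most $2/(d\epsilon^2)\le2\epsilon^2$. Hence, with probability at least $1-\epsilon$, the projector $\tilde P$ onto the range of $\tilde G$ satisfies

$$\operatorname{tr}(\tilde P\Omega)\le(1+C\epsilon)\,\delta\operatorname{tr}(\Lambda\Omega). \tag{15}$$

Let $\pi$ be the probability of (15) for a uniformly random projector, which is the projector onto the range of $G$. Since $\operatorname{tr}\Lambda=p$, the relative entropy of $\tilde G$ with respect to $G$ is $\frac d2\sum_i\log_2(1/\lambda_i)\le m'$ bits. Data processing gives $(1-\epsilon)\log_2(1/\pi)-1\le m'$, and so $\pi\ge d\,2^{-m}$.

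Let the seed list $2^m-1$ independent uniformly random orthogonal matrices. The message names the first $Q$ for which $Q^\top PQ$ satisfies (15), and the remaining message denotes failure. The failure probability is $(1-\pi)^{2^m-1}\le e^{-d/2}$. ∎

For the next two results, write $X=X_1V^\top+X_2$, where $X_1=XV$ and $X_2=X(I-VV^\top)$. These matrices are independent. The entries of $X_1$ are independent $\mathcal N(0,1+p\gamma)$ variables, and the rows of $X_2$ are standard Gaussian on a subspace of dimension $p-d$.

**Lemma 9.** *Let $\hat P$ project onto the top $d$ right singular vectors of $X$. Put $\hat v=\hat PX^\top y/\|\hat PX^\top y\|$ and $\zeta=\|(I-\hat P)V\|_F^2/d$. If $n\ge2d+8$, then*

$$\mathbb E\zeta\le\frac C{n\gamma}=Cs\,\frac dn,\qquad\mathbb E\|\hat v-V\theta\|^2\le C\epsilon^2 .$$

**Proof.** Since $X_1V^\top$ has rank $d$, we have $\|X(I-\hat P)\|\le\|X_2\|$. Thus $\|X_1V^\top(I-\hat P)\|\le2\|X_2\|$, and

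$$d\zeta\le4\|X_2\|^2\operatorname{tr}(X_1^\top X_1)^{-1}.$$

The first claim follows from independence and (G2).

For $\bar v=X^\top y/(n\sqrt{p\gamma})$, Gaussian moments give $\mathbb E\|\bar v-V\theta\|^2=(d+1)/n+1/(n\gamma)$. The law of $X$ is invariant under rotations of the range of $V$, so $\mathbb E\|(I-\hat P)V\theta\|^2=\mathbb E\zeta$. The second claim now follows from

$$\|\hat v-V\theta\|\le2\|\hat P\bar v-V\theta\|\le2\|\bar v-V\theta\|+2\|(I-\hat P)V\theta\|. \qquad ∎$$

The following estimate is routine. Related bounds for factor models appear in Bunea et al. (2022).

**Theorem 10 (Single-Task Excess Risk).** *The vector $b_A=\sqrt{p\gamma}\,\hat\beta_A$ satisfies $\mathbb E\|b_A\|^2\le2$. If $n\ge2d+8$, then*

$$\mathbb ER_A(\hat\beta_A)-\sigma^2\le\frac C{p\gamma}\Big(\frac dn+\frac np+\frac p{n^2\gamma}\Big).$$

**Proof.** We may take $O_A=I$. Put $\theta'=(1-\sigma^2)\theta$. Gaussian conditioning gives $\sqrt{p\gamma}\,y=Xb_A^*+\xi$, where $b_A^*=V\theta'$ and $\xi\sim\mathcal N(0,(1-\sigma^2)I_n)$ is independent of $X$. The rows of $X$ have covariance at least $I$, so (G2) gives $\mathbb E\operatorname{tr}(XX^\top)^{-1}\le n/(p-n-1)$. Hence $\mathbb E\|b_A\|^2\le1+n/(p-n-1)\le2$.

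Let $K=X_2X_2^\top$ and $J=X_1^\top K^{-1}X_1$. The Woodbury identity gives $X_1^\top(XX^\top)^{-1}=(I+J)^{-1}X_1^\top K^{-1}$, so

$$V^\top(b_A-b_A^*)=(I+J)^{-1}(X_1^\top K^{-1}\xi-\theta').$$

It also shows that the squared distance from $b_A^*$ to the row space of $X$ is $\theta'^\top(I+J)^{-1}\theta'$. Averaging over $\xi$,

$$\mathbb E_\xi\|V^\top(b_A-b_A^*)\|^2\le\|J^{-1}\|^2+d\,\|K^{-1}\|\,\|J^{-1}\|,$$

$$\mathbb E_\xi\|b_A-b_A^*\|^2\le\|J^{-1}\|+\operatorname{tr}(XX^\top)^{-1}.$$

We have $\|J^{-1}\|\le\|K\|\,\|(X_1^\top X_1)^{-1}\|$. Thus (G2) gives $\mathbb E\|J^{-1}\|^2\le C/(n\gamma)^2$ and $\mathbb E\|K^{-1}\|^2\le C/p^2$. Substitute into (9) and apply the Cauchy-Schwarz inequality. ∎

**Theorem 11 (Lower Bound for All Learners).** *If an $(m,r)$-learner has $\mathbb ER_A(\hat\beta_{BA})\le\sigma^2+F$, then*

$$\mathbb ER_B(\hat\beta_{BA})\ge\Psi(m,F)-C\big(\sqrt{d/p}+r/d\big).$$

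**Proof.** We may assume $r\le d/2$. Fix $w\ge F$ with $D(m,w)<1$, and put $\tau=(1-D(m,w))/w$. If no such $w$ exists, then $\Psi=0$ and there is nothing to prove.

**We first bound what the learner knows about task A.** Condition on $X$, $y$ and the seed. Since $X_AX_A^\top=XX^\top$, the stored vectors are the images under $O_A$ of fixed vectors. These fixed vectors lie in some $r$-dimensional subspace $L$. Condition also on the restriction of $O_A$ to $L$.

Let $d'=d-r$, $p'=p-r$ and $\kappa=d'/d$. Choose a $d'$-dimensional subspace of $\operatorname{range}(V)\cap L^\perp$. The projector $P'$ onto its image under $O_A$ is uniformly random in $(O_AL)^\perp$, and $P'\preceq P_A$.

Call a message *typical* if its conditional probability is at least $2^{-m}/d$. The other messages have total probability at most $1/d$. Condition on a typical message, and write $\mathbb E'$ for expectation given everything fixed so far. By Lemma 6, $\mathbb E'P'=(d'/p')\Lambda$, where the $p'$ eigenvalues of $\Lambda$ on $(O_AL)^\perp$ have mean one and satisfy

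$$\frac{d'}2\sum_i\log_2\frac1{\lambda_i}\le m+\log_2d .$$

Their empirical law is feasible in (4) with budget $\kappa^{-2}(m+\log_2d)$.

Extend $\Lambda$ by zero on $O_AL$, and put $H=\kappa\Lambda+sI$. Then $\mathbb E'[P_A+\delta sI]\succeq\delta H$. By Lemma 4(b,c),

$$N_H(w)\le\frac rd+\frac1\kappa D\big(\kappa^{-2}(m+\log_2d),\,w\big)\le D(m,w)+\frac{Cr}d. \tag{16}$$

**Next we bound what it can do on task B.** Under this conditioning, the rescaled output is a function $b(O_B)$, and $O_B$ remains uniform and independent of $O_A$. Let

$$\Delta=\tfrac12\big(b(O_B)-b(-O_B)\big).$$

The vector $V_B^\top\Delta-\theta$ is the average of the task B residuals $V_B^\top b-\theta$ at $O_B$ and at $-O_B$. Also, $\Delta$ is half the difference of $b(O_B)-b_A^*$ and $b(-O_B)-b_A^*$. Since $O_B$ and $-O_B$ have the same law, convexity and (9) give

$$\mathbb E'R_B\ge\mathbb E'\|V_B^\top\Delta-\theta\|^2,$$

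$$\mathbb E'R_A-\sigma^2\ge\mathbb E'\Delta^\top(P_A+\delta sI)\Delta\ge\delta\,\mathbb E'\Delta^\top H\Delta .$$

The last step uses the conditional independence of $\Delta$ and $P_A$. Lemma 7 and (16) now give

$$\mathbb E'\big[R_B+\tau(R_A-\sigma^2)\big]\ge q_H(\tau)\ge1-D(m,w)-C(\sqrt\delta+r/d).$$

The quantity in brackets is always nonnegative, so removing the conditioning loses at most $1/d$. Subtracting $\tau F$ yields

$$\mathbb ER_B\ge(1-F/w)(1-D(m,w))-C(\sqrt\delta+r/d).$$

Take the supremum over $w$. ∎

**Theorem 12 (A Matching Learner).** *Some $(m,1)$-learner has forgetting at most $F$ and $\mathbb ER_B(\hat\beta_{BA})\le\Psi(m,F)+C\epsilon$.*

**Proof.** The learner that outputs $\hat\beta_A$ has zero forgetting, and $\mathbb ER_B\le C$ by Theorem 10. We may therefore assume that $\epsilon$ is small, so that Lemmas 8 and 9 apply.

**We first define a learner for each $\tau>0$.** Put $\tau'=\tau+1$. By Lemma 4(a,c) and the intermediate value theorem, some $w>0$ satisfies $\tau'w+D(m,w)=1$. By (10), $w\le C\epsilon$. Take $\Lambda$ from Lemma 8 and put $H=\Lambda+sI$.

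Let $\Delta_0$ be the minimizer in the definition of $q_H(\tau')$, and set

$$\Omega=\mathbb E\Delta_0\Delta_0^\top,\qquad e_B=\mathbb E\|Y^\top\Delta_0-\theta\|^2,\qquad e_A=\delta\operatorname{tr}(H\Omega).$$

Lemma 7 and (13) give

$$e_B+\tau'e_A=q_H(\tau')\le\min\{1,\ \tau'w+C\epsilon\}. \tag{17}$$

From task A, the learner computes $\hat P_A=O_A\hat PO_A^\top$ and stores the message of Lemma 8 for this projector. From task B, it computes $\hat P_B=O_B\hat PO_B^\top$ and $\hat v_B=O_B\hat v$. All three are obtained by applying the definitions in Lemma 9 to the observed data. It outputs the estimator with rescaled weights $b_A+\Delta$, where $\Delta=0$ on failure and otherwise

$$\Delta=\arg\min_{\Delta'}\big\{\|\hat P_B\Delta'-\hat v_B\|^2+\tau'\delta\,\Delta'^\top QHQ^\top\Delta'\big\}.$$

Given everything except $O_B$, the pair $(\hat P_B,\hat v_B)$ has the law of $(YY^\top,Y\theta)$. On success, $\Delta$ therefore has conditional second moment $Q\Omega Q^\top$, and $\|\hat P_B\Delta-\hat v_B\|^2$ has conditional mean $e_B$. Since $\Delta$ is odd in $O_B$, its conditional mean is zero.

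**Next we bound its forgetting $F_\tau$.** The cross term in (9) vanishes, so

$$F_\tau=\mathbb E\,\Delta^\top(P_A+\delta sI)\Delta\ge0 .$$

The update depends on $O_A$ only through $\hat P_A$. Averaging over the orthogonal maps that preserve the range of $\hat P$ gives

$$\mathbb E[P_A\mid X,y,\hat P_A]=(1-\zeta)\hat P_A+\frac{\zeta d}{p-d}(I-\hat P_A)\preceq\hat P_A+2\delta\zeta I .$$

By (14) and Lemma 9,

$$F_\tau\le(1+C\epsilon)\,\delta\operatorname{tr}(\Lambda\Omega)+\delta(s+2\mathbb E\zeta)\operatorname{tr}\Omega\le(1+C\epsilon)e_A. \tag{18}$$

**Next we bound its risk on task B.** By (9), $R_B$ is the squared norm of the pair

$$\big(V_B^\top(b_A+\Delta)-\theta,\ \ \sqrt{\delta s}\,(b_A+\Delta)\big).$$

Its main part is $\big(V_B^\top(\hat P_B\Delta-\hat v_B),\ \sqrt{\delta s}\,\Delta\big)$, which has mean square at most $e_B+e_A+e^{-d/2}$. The remaining terms are

$$V_B^\top b_A,\qquad\sqrt{\delta s}\,b_A,\qquad V_B^\top\hat v_B-\theta,\qquad V_B^\top(I-\hat P_B)\Delta .$$

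By Theorem 10 and Lemma 9, the first three have mean squares at most $2\delta$, $2\delta s$ and $C\epsilon^2$. For the fourth, $\Delta$ depends on $O_B$ only through its restriction to the range of $\hat P$. Averaging over rotations of the orthogonal complement bounds its mean square by $2\delta\,\mathbb E\zeta\operatorname{tr}\Omega\le C(d/n)e_A\le C\epsilon^2$.

Minkowski's inequality gives $\mathbb ER_B\le e_B+e_A+C\epsilon$. Together with (17), (18) and $w\le C\epsilon$, this yields $\mathbb ER_B+\tau F_\tau\le\tau w+C\epsilon$. Moreover,

$$\tau(w-F)\le\tau'(w-F)_+=(1-D(m,w))(1-F/w)_+\le\Psi(m,F).$$

Hence

$$\mathbb ER_B+\tau(F_\tau-F)\le\Psi(m,F)+C\epsilon. \tag{19}$$

**Lastly we choose $\tau$.** The seed can select at random among these learners and the learner that outputs $\hat\beta_A$. Let $g(F')$ be the infimum of $\mathbb ER_B$ over finite mixtures with forgetting at most $F'$. Then $g$ is finite, nonincreasing and convex on $[0,\infty)$, so it has a subgradient $-\tau_0\le0$ at $F$.

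If $\tau_0>0$, then (19) gives

$$g(F)\le g(F_{\tau_0})+\tau_0(F_{\tau_0}-F)\le\Psi(m,F)+C\epsilon .$$

If $\tau_0=0$, then $g(F)\le g(F_\tau)\le\Psi(m,F)+C\epsilon+\tau F$ for every $\tau>0$, and we let $\tau\downarrow0$. In either case, take a mixture within $\epsilon$ of $g(F)$. ∎

**Proof of Theorem 2.** Theorem 12 gives the upper bound. For the lower bound we may assume $n\ge2d+8$, since otherwise $d/n\ge1/10$ and the claim is trivial. By Theorem 10, forgetting at most $F$ implies $\mathbb ER_A(\hat\beta_{BA})\le\sigma^2+F+a$, where

$$p\gamma a\le C\Big(\frac dn+\frac np+\frac p{n^2\gamma}\Big).$$

Apply Theorem 11 with $F+a$, and then Lemma 4(e). ∎

**Proof of Corollary 3.** By Theorem 2 and Lemma 4(d), it suffices to estimate $D(m,F)$. In part 1, $D(0,F)\ge1/(1+s+\delta)\to1$. In part 3, $D(m,F)\le p\gamma F\le1-\eta$, and $1-\sqrt{1-\eta}\ge\eta/2$.

In part 2, $F+s\to0$, so Lemma 5 applies. Put

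$$k^*=\frac{2M(F)}{d\log_2(1/(F+s))}=\Big(\frac dF-p\Big)(F+s).$$

Eventually $k^*\le d+p/(1+\eta)<p$. Thus $m\ge M(F)$ gives $D(m,F)\ge1-o(1)$. If $m\le(1-\eta)M(F)$, then

$$D(m,F)\le\frac{pF}d+(1-\eta)\Big(1-\frac{pF}d\Big)+o(1)\le1-\eta^2+o(1).$$

The claim follows from $1-\sqrt{1-\eta^2}\ge\eta^2/2$. ∎
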